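\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[left=3.00cm, right=3.00cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{rmk}{Remark}

\begin{document}
\title{Procrustes Wasserstein Metric between Gaussian Distributions: A Proof by Counting Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Meugang Toukam showed that the Procrustes Wasserstein distance between two Gaussian distributions is the Euclidean distance between the square roots of their ordered covariance eigenvalues. We give a short proof that uses neither the formula for the Wasserstein distance between Gaussians nor a quoted matrix inequality. We cut each random vector into layers whose covariances are orthogonal projections, and we compare two layers by counting dimensions. Singular covariances and repeated eigenvalues need no separate treatment.
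\end{abstract}

\section{Introduction}

Shapes, point clouds and word embeddings are usually recorded in an arbitrary frame, and a comparison between them should not depend on that frame. In Optimal Transport (OT), this is achieved by minimizing the Wasserstein distance over rigid motions \cite{alvarez,grave}. The resulting problem is not convex, but it can be solved exactly for Gaussian distributions. If $a_0$ and $a_1$ are the ordered eigenvalues of the two covariance matrices, the minimum is $\|\sqrt{a_0}-\sqrt{a_1}\|$. This is the main theorem of Meugang Toukam \cite[Theorem 3]{toukam}.

The proof in \cite{toukam} has three stages. It solves the transport problem for each fixed orthogonal matrix by the Bures-Wasserstein formula \cite{dowson}. It then rewrites the trace in that formula as a sum of singular values. Finally, it bounds this sum by the inequality for the singular values of a product \cite[Theorem 3.3.14]{horn}. Most of the work lies in the two quoted theorems. The later treatment by Meugang Toukam, von Renesse and Storn \cite[Section 3.2]{trs} also sets out from the Bures-Wasserstein formula. The matrix problem left after the first stage had been studied by Markham, Miszczak, Pucha{\l}a and \.Zyczkowski \cite{markham} and by Bhatia and Congedo \cite{bhatia}. Salmona, Delon and Desolneux \cite{salmona} consider the same distance across different dimensions and, to our recollection, also computed it for Gaussians.

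Here we bound the cost of an arbitrary coupling directly, so that the transport problem between Gaussians with different axes never has to be solved. The argument has three short steps:
\begin{itemize}
\item[-] \textbf{Dimension Count}: If two covariances are projections of ranks $k\le l$, there are $l-k$ orthogonal directions in which the first vector vanishes and the second has variance one. Every coupling therefore costs at least $l-k$.
\item[-] \textbf{Layers}: Every centered square integrable random vector is a positive combination of vectors of this kind, and the bound passes to such combinations.
\item[-] \textbf{Gaussian Distributions}: Two Gaussians with aligned axes, built from the same standard normal vector, attain the bound.
\end{itemize}
The only tools are the diagonalization of a symmetric matrix and the dimension formula for subspaces.

These steps have classical ancestors. Cutting ordered sequences into layers is the summation by parts found in elementary proofs of von Neumann's trace inequality, see Mirsky \cite{mirsky75} and especially Grigorieff \cite{grigorieff}. Intersecting two subspaces is the device behind the Courant-Fischer theorem. The lower bound itself (Proposition \ref{lower}) is also known: it follows from Gelbrich's bound \cite{gelbrich} and the matrix results above, and it is a form of Mirsky's inequality for singular values \cite{mirsky60}. Our contribution is the proof, in which the layers are taken on the coupled random vectors themselves and one dimension count does the work of both theorems quoted in \cite{toukam}.

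\section{Reminder: Wasserstein and Procrustes Wasserstein distances}

Let $\mathcal{P}_2(\mathbb{R}^d)$ be the set of probability measures on $\mathbb{R}^d$ with finite second moment. For $\mu_0,\mu_1$ in this set,
\[
W_2^2(\mu_0,\mu_1)=\inf\left\{\mathbb{E}\|X-Y\|^2 \ | \ X\sim\mu_0,\ Y\sim\mu_1\right\},
\]
where $X$ and $Y$ are defined on a common probability space. Such a pair is called a coupling. If a minimizing coupling has the form $Y=T(X)$, then $T$ is an optimal Monge map. Writing $\bar\mu$ for the translate of $\mu$ with mean zero, the \textit{Procrustes Wasserstein distance} is given by
\begin{equation}\label{static}
\bar d^2(\mu_0,\mu_1)=\inf_{\theta\in O(d)}W_2^2(\theta_\#\bar\mu_0,\bar\mu_1).
\end{equation}
All random vectors below take values in $\mathbb{R}^d$ and are square integrable. If $X$ is centered with covariance $\Sigma$, then $\mathbb{E}\langle X,w\rangle^2=w^T\Sigma w$ and $\mathbb{E}\|X\|^2=\mathrm{tr}(\Sigma)$. We denote the canonical basis by $e_1,\dots,e_d$, and square roots of vectors are taken entrywise.

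\section{Study of the static problem}

\subsection{Case of projections}

We begin with covariances whose eigenvalues are all $0$ or $1$.

\begin{lemma}\label{count}
Given centered random vectors $X$ and $Y$ whose covariances are the orthogonal projections onto subspaces $F$ and $G$, we have
\[
\mathbb{E}\|X-Y\|^2\ \ge\ |\dim F-\dim G|.
\]
\end{lemma}
\begin{proof}
By symmetry, assume $\dim F\le\dim G$. For a unit vector $w\in G\cap F^\perp$, we have $\langle X,w\rangle=0$ almost surely and $\mathbb{E}\langle Y,w\rangle^2=1$, hence $\mathbb{E}\langle X-Y,w\rangle^2=1$. Summing over an orthonormal basis of $G\cap F^\perp$ gives
\[
\mathbb{E}\|X-Y\|^2\ \ge\ \dim(G\cap F^\perp)\ \ge\ \dim G-\dim F. \qedhere
\]
\end{proof}

\subsection{Case of general covariances}

The next result extends this bound to all covariances.

\begin{prop}\label{lower}
Given centered random vectors $X$ and $Y$, let $\alpha_1\le\dots\le\alpha_d$ and $\beta_1\le\dots\le\beta_d$ be the square roots of the eigenvalues of their covariances. Then
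\[
\mathbb{E}\|X-Y\|^2\ \ge\ \|\alpha-\beta\|^2 .
\]
\end{prop}
\begin{proof}
Choose an orthonormal eigenbasis $u_1,\dots,u_d$ of the covariance of $X$, so that the coordinates $\langle X,u_j\rangle$ are uncorrelated with variances $\alpha_j^2$. For $s\ge0$, define the layers
\[
X(s)=\sum_{j:\,\alpha_j>s}\frac{\langle X,u_j\rangle}{\alpha_j}\,u_j,
\qquad
\alpha(s)=\sum_{j:\,\alpha_j>s}e_j .
\]
These are step functions of $s$, in which the $j$-th term is present on an interval of length $\alpha_j$. Since $\langle X,u_j\rangle=0$ almost surely when $\alpha_j=0$, we have
\begin{equation}\label{layers}
X=\int_0^\infty X(s)\,ds\quad\text{almost surely},\qquad \alpha=\int_0^\infty\alpha(s)\,ds .
\end{equation}
The covariance of $X(s)$ is the orthogonal projection onto $F_s=\mathrm{span}\{u_j \ | \ \alpha_j>s\}$. Define $Y(t)$, $\beta(t)$ and $G_t$ from $Y$ in the same way.

Fix $s,t\ge0$ and put $k=\dim F_s$, $l=\dim G_t$. As $\alpha$ and $\beta$ are ordered, $\alpha(s)$ and $\beta(t)$ have their ones in the last $k$ and the last $l$ places. Lemma \ref{count} therefore gives
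\[
\mathbb{E}\|X(s)-Y(t)\|^2\ \ge\ |k-l|\ =\ \|\alpha(s)-\beta(t)\|^2 .
\]
When we expand the two sides, the squared norms contribute $k+l$ to each, and there remains
\begin{equation}\label{inner}
\mathbb{E}\langle X(s),Y(t)\rangle\ \le\ \langle\alpha(s),\beta(t)\rangle .
\end{equation}
Integrating in $s$ and $t$ and using \eqref{layers}, we obtain $\mathbb{E}\langle X,Y\rangle\le\langle\alpha,\beta\rangle$. This is the claim, because $\mathbb{E}\|X\|^2=\|\alpha\|^2$ and $\mathbb{E}\|Y\|^2=\|\beta\|^2$.
\end{proof}

\subsection{Case of Gaussian distributions}

It remains to see that Gaussian distributions attain the bound.

\begin{thm}[Theorem 3, \cite{toukam}]\label{main}
Let $\mu_i=\mathcal{N}(m_i,\Sigma_i)$, $i\in\{0,1\}$, be possibly degenerate Gaussian distributions on $\mathbb{R}^d$. Write $\Sigma_i=P_iA_iP_i^T$ with $P_i\in O(d)$, $A_i=\mathrm{diag}(a_i)$ and $a_{i,1}\le\dots\le a_{i,d}$. Then
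\[
\bar d^2(\mu_0,\mu_1)=\|\sqrt{a_0}-\sqrt{a_1}\|^2,
\]
and the infimum in \eqref{static} is attained at $\theta^*=P_1P_0^T$. If $\mathrm{rank}\,\Sigma_0\ge\mathrm{rank}\,\Sigma_1$, an optimal Monge map from $\theta^*_\#\bar\mu_0$ to $\bar\mu_1$ is
\[
T=P_1\,\mathrm{diag}\Big(\sqrt{a_{1,j}/a_{0,j}}\Big)\,P_1^T,\qquad\text{with } 0/0=0 .
\]
Otherwise, exchanging $a_0$ and $a_1$ in $T$ gives an optimal Monge map in the opposite direction.
\end{thm}
\begin{proof}
For every $\theta\in O(d)$, the covariance $\theta\Sigma_0\theta^T$ of $\theta_\#\bar\mu_0$ has eigenvalues $a_0$. By Proposition \ref{lower}, every coupling of $\theta_\#\bar\mu_0$ and $\bar\mu_1$ costs at least $\|\sqrt{a_0}-\sqrt{a_1}\|^2$.

Conversely, take $Z\sim\mathcal{N}(0,I_d)$ and set $X=P_1A_0^{1/2}Z$ and $Y=P_1A_1^{1/2}Z$. Then $X\sim\theta^*_\#\bar\mu_0$, $Y\sim\bar\mu_1$, and
\[
\mathbb{E}\|X-Y\|^2=\mathbb{E}\|(A_0^{1/2}-A_1^{1/2})Z\|^2=\|\sqrt{a_0}-\sqrt{a_1}\|^2 .
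\]
Thus both $\theta^*$ and this coupling are optimal. If $\mathrm{rank}\,\Sigma_0\ge\mathrm{rank}\,\Sigma_1$, then $a_{0,j}=0$ implies $a_{1,j}=0$, so $Y=TX$. The other case is symmetric.
\end{proof}

The proof is now complete, and it depends on nothing that follows.

\begin{rmk}
The optimizer is printed as $P_0^TP_1$ in \cite{toukam}. This is a slip: the condition $P_1^T\theta P_0=I_d$ obtained there also gives $\theta=P_1P_0^T$. To see that the order matters, take $A_0=A_1=\mathrm{diag}(1,4)$, $P_1=\mathrm{diag}(1,-1)$ and $P_0$ the rotation by $\pi/4$. The distance is zero, but $\theta=P_0^TP_1$ gives $\theta\Sigma_0\theta^T=\mathrm{diag}(4,1)\ne\Sigma_1$.
\end{rmk}

\begin{rmk}\label{so}
Changing the sign of a column of $P_0$ if necessary, we may take $\det\theta^*=1$. For Gaussian distributions, the infimum over $SO(d)$ therefore equals the infimum over $O(d)$.
\end{rmk}

\begin{rmk}
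The same count shows that every optimal $\theta$ equals $P_1P_0^T$ for some choice of ordered eigenbases. Indeed, equality in Lemma \ref{count} with $\dim F\le\dim G$ forces $X-Y\in G\cap F^\perp$ almost surely, hence $X\in G$ and $F\subset G$. Now take an optimal $\theta$ and an optimal coupling of $\theta_\#\bar\mu_0$ and $\bar\mu_1$. Then \eqref{inner} is an equality for all $s,t$, since both sides are constant on a grid of half-open rectangles. So the subspaces $F_s$, $G_t$ form a single chain. Choose $P\in O(d)$ such that each of them is spanned by a final block of columns of $P$. Then $\theta\Sigma_0\theta^T=PA_0P^T$ and $\Sigma_1=PA_1P^T$, and we may take $P_1=P$, $P_0=\theta^TP$.
\end{rmk}

\section{Application: The Modified Benamou-Brenier Problem}

The distance \eqref{static} is motivated in \cite{toukam} by a dynamic problem in which rigid motions are free. For completeness, we check that Theorem \ref{main} solves this problem as well. We use its revised formulation from \cite{trs}, where the free velocity fields are exactly the infinitesimal rigid motions and the action has no factor $\frac12$.

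\textbf{Mathematical Formulation}: Let $\mathcal{B}(\mu_0,\mu_1)$ be the infimum of the action $\int_0^1\int\|V_t\|^2\,d\mu_t\,dt$ over continuous curves $(\mu_t)$ in $\mathcal{P}_2(\mathbb{R}^d)$ from $\mu_0$ to $\mu_1$ and fields $V\in L^2(d\mu_t\,dt)$ that satisfy, in the sense of distributions,
\begin{equation}\label{continuity}
\partial_t\mu_t+\mathrm{div}\big(\mu_t\,(V_t+E_tx+C_t)\big)=0
\end{equation}
for some skew-symmetric matrices $E_t$ and vectors $C_t$, both square integrable in $t$.

The next statement and the use of a rotating frame are taken from \cite[Theorem 1 and Lemma 7]{trs}. We only rewrite the argument along trajectories, using the superposition principle \cite[Theorem 8.2.1]{ags}: if a narrowly continuous curve of probability measures solves $\partial_t\mu_t+\mathrm{div}(\mu_tv_t)=0$ with $v\in L^2(d\mu_t\,dt)$, then there is a random absolutely continuous path with $X_t\sim\mu_t$ for all $t$ and $\dot X_t=v_t(X_t)$ for almost all $t$.

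\begin{prop}
Given $\mu_0,\mu_1\in\mathcal{P}_2(\mathbb{R}^d)$, we have $\mathcal{B}(\mu_0,\mu_1)=\inf_{\theta\in SO(d)}W_2^2(\theta_\#\bar\mu_0,\bar\mu_1)$. In the setting of Theorem \ref{main}, this value is $\|\sqrt{a_0}-\sqrt{a_1}\|^2$.
\end{prop}
\begin{proof}
Let $m_0,m_1$ be the means, and consider a solution of \eqref{continuity}. Its total velocity is square integrable because the second moments of $\mu_t$ are bounded, so it is represented by a random path $X_t$. Solve $\dot\theta_t=E_t\theta_t$, $\theta_0=I_d$. By skew-symmetry, $\theta_t\in SO(d)$ and $\frac{d}{dt}(\theta_t^TX_t)=\theta_t^T(V_t(X_t)+C_t)$. Hence $\theta_1^TX_1-X_0$ differs from $\int_0^1\theta_t^TV_t(X_t)\,dt$ by a deterministic vector. Since centering does not increase the second moment,
\[
\mathbb{E}\|(X_1-m_1)-\theta_1(X_0-m_0)\|^2\le\mathbb{E}\Big\|\int_0^1\theta_t^TV_t(X_t)\,dt\Big\|^2\le\int_0^1\!\!\int\|V_t\|^2\,d\mu_t\,dt .
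\]
The left side is at least $W_2^2((\theta_1)_\#\bar\mu_0,\bar\mu_1)$.

Conversely, write $\theta\in SO(d)$ as $e^{E}$ with $E$ skew-symmetric, and let $(X,Y)$ couple $\bar\mu_0$ and $\bar\mu_1$. Put $D=\theta^TY-X$, $m_t=(1-t)m_0+tm_1$ and $X_t=e^{tE}(X+tD)+m_t$. Then $\dot X_t=e^{tE}D+EX_t+C_t$ with $C_t=\dot m_t-Em_t$. The laws of $X_t$ thus join $\mu_0$ to $\mu_1$ and solve \eqref{continuity} with $V_t(x)=\mathbb{E}[e^{tE}D\mid X_t=x]$. By Jensen's inequality, the action is at most $\mathbb{E}\|D\|^2=\mathbb{E}\|\theta X-Y\|^2$.

The Gaussian value follows from Theorem \ref{main} and Remark \ref{so}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{alvarez} D. Alvarez-Melis, S. Jegelka and T. S. Jaakkola. Towards optimal transport with global invariances. \textit{Proceedings of AISTATS}, 2019.
\bibitem{ags} L. Ambrosio, N. Gigli and G. Savar\'e. \textit{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. 2nd ed., Birkh\"auser, 2008.
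\bibitem{bhatia} R. Bhatia and M. Congedo. Procrustes problems in Riemannian manifolds of positive definite matrices. \textit{Linear Algebra Appl.} 563 (2019), 440--445.
\bibitem{dowson} D. C. Dowson and B. V. Landau. The Fr\'echet distance between multivariate normal distributions. \textit{J. Multivariate Anal.} 12 (1982), 450--455.
\bibitem{gelbrich} M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. \textit{Math. Nachr.} 147 (1990), 185--203.
\bibitem{grave} E. Grave, A. Joulin and Q. Berthet. Unsupervised alignment of embeddings with Wasserstein Procrustes. \textit{Proceedings of AISTATS}, 2019.
\bibitem{grigorieff} R. D. Grigorieff. A note on von Neumann's trace inequality. \textit{Math. Nachr.} 151 (1991), 327--328.
\bibitem{horn} R. A. Horn and C. R. Johnson. \textit{Topics in Matrix Analysis}. Cambridge University Press, 1991.
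\bibitem{markham} D. Markham, J. A. Miszczak, Z. Pucha{\l}a and K. \.Zyczkowski. Quantum state discrimination: A geometric approach. \textit{Phys. Rev. A} 77 (2008), 042111.
\bibitem{toukam} K. Meugang Toukam. Procrustes Wasserstein metric: A modified Benamou-Brenier approach with applications to latent Gaussian distributions. arXiv:2503.16580, 2025.
\bibitem{trs} K. Meugang Toukam, M. von Renesse and J. Storn. Dynamical optimal transport with $\mathfrak{so}(d)$-invariance: From theory to computation. arXiv:2607.16782, 2026.
\bibitem{mirsky60} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. \textit{Quart. J. Math.} 11 (1960), 50--59.
\bibitem{mirsky75} L. Mirsky. A trace inequality of John von Neumann. \textit{Monatsh. Math.} 79 (1975), 303--306.
\bibitem{salmona} A. Salmona, J. Delon and A. Desolneux. Gromov-Wasserstein-like distances in the Gaussian mixture models space. arXiv:2310.11256, 2023.
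\end{thebibliography}
\end{document}
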